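# Asymptotically Optimal Rates for Noise-Free Discrete-Time Event-Triggered Extremum Seeking with Long Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast discrete-time extremum seeking can converge when the input of its integrator must be held for at least $N$ samples. The map is static, the measurements are exact, and the dither is fixed in advance. For one input and any $N\ge2$, an explicit triggering rule gives global exponential convergence to the exact optimizer of every strictly unimodal map. For $n$ inputs, we consider smooth strongly convex maps with a known bound $\kappa>1$ on the condition number and a known bound on the initial error. As $N\to\infty$, the best worst-case rate per sample among deterministic event-triggered schemes is shown to be asymptotic to
$$\frac{n}{n^2+n-1}\,\frac{\ln N}{N}.$$
For self-triggered schemes, which include periodic ones, the optimal coefficient is the strictly smaller number $(n+1)/(n^2+2n)$. No averaging is used.

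## I. Introduction

This paper examines the trade-off between convergence rate and inter-event time in discrete-time extremum seeking (ES) [1] with event-triggered updates [2]. We keep the usual loop, made of an additive dither, an integrator and a zero-order hold. For this loop we design new tuning and triggering rules, and we prove that their worst-case rates are optimal to leading order for long dwell times.

The starting point is Theorem 1 of Rodrigues, Oliveira, Krstić and Allgöwer [3], a discrete-time counterpart of [4]. For a scalar quadratic map, it uses averaging to assert local exponential convergence to an $\mathcal O(a+\epsilon)$ neighborhood of the optimizer, where $a$ is the dither amplitude and $\epsilon$ the step size. It also asserts a lower bound on the inter-event times. The multivariable version [5] states a bound of two samples. The continuous-time small-gain results [6], [7] avoid averaging, but they are also local, leave a residual error, and concern quadratic maps. Exact convergence with a decaying dither is obtained in [8], [9], without a constraint on the updates.

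For static maps and exact measurements, we prove three results.

- **One input (Theorem 1).** Convergence is global, exponential and exact on every strictly unimodal map, for any prescribed dwell time $N\ge2$. The rate is asymptotic to $(\ln N)/N$. The rate certified in [3] is below $1/(2N-2)$ whenever its average system has dwell time $N$.
- **Several inputs (Theorem 2).** For large $N$, the rates in the abstract are attained given bounds on the initial error and on the eccentricity of the sublevel sets. Convexity and continuity are not needed.
- **Optimality (Theorem 3).** No deterministic scheme for this loop has a larger leading coefficient, whatever its predetermined dither. This holds even on strongly convex maps with condition number arbitrarily close to one.

The scalar rule is a discrete-time form of the peak-holding controller of Draper and Li [10]. Repeated refinement of a search grid goes back to minimax and block search [11], [12], and numerical search methods were placed in sampled-data ES loops in [13], [14]. The converse uses nested hard instances in the tradition of [15], together with pair counting as in [16]. What is new here is the way the designs cope with the held input, and the matching bound.

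The results also bear on the comparison of event-based and periodic control [17]. In this loop, for every dimension and all large $N$, choosing the update instant from current measurements gives a strictly better worst-case rate than scheduling it at the previous update. A numerical example evaluates the scalar guarantee on the map used in [3].

## II. Preliminaries

**Notation.** The Euclidean norm is $\|\cdot\|$, the first coordinate of $x$ is $x^1$, and $\mathbf 1=(1,\dots,1)^\top$. We write $t^\pm=\max\{\pm t,0\}$. The letter $C$ denotes constants that may change from line to line. These, and the constants in $\mathcal O(\cdot)$ and $\asymp$, depend only on the dimension $n$ and on the parameter $\kappa$ or $\chi$ introduced below. We treat minimization; for maximization, replace the output by its negative.

**Definition 1 (Strongly Convex Class).** Let $\kappa>1$, $r>0$ and an initial estimate $\hat\theta[0]\in\mathbb R^n$ be given. The class $\mathcal S(\kappa,r)$ consists of the maps $Q:\mathbb R^n\to\mathbb R$ that, for some $\mu>0$, are $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, and whose minimizer satisfies $\|\theta^*-\hat\theta[0]\|\le r$.

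## III. Problem Formulation

Let $Q:\mathbb R^n\to\mathbb R$ be an unknown map with minimizer $\theta^*$. The loop is
$$y[k]=Q(\theta[k]),\qquad \theta[k]=\hat\theta[k]+d[k],\qquad \hat\theta[k+1]=\hat\theta[k]+\epsilon u[k].\tag{1}$$
The control $u$ changes only at triggering instants $0=k_0<k_1<\cdots$. With $v_l=\epsilon u[k_l]$, the estimate therefore moves along ramps:
$$\hat\theta[k]=\hat\theta[k_l]+(k-k_l)v_l,\qquad k_l\le k\le k_{l+1}.\tag{2}$$
The step size $\epsilon>0$ is arbitrary.

**Definition 2 (Schemes and Rates).** An *event-triggered scheme* consists of a dither sequence $d$, fixed in advance, and deterministic Borel rules. From $y[0],\dots,y[k]$, the rules decide whether $k$ is a triggering instant and, if so, choose $u[k]$. The scheme

- is *self-triggered* if $k_{l+1}$ is already determined at time $k_l$;
- has *dwell time* $N$ if $k_{l+1}-k_l\ge N$ for all $l$;
- has *average dwell time* $N$ if $[0,k]$ contains at most $k/N+o(k)$ triggering instants;
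- has *rate* $R$ on $Q$ if $\sup_k e^{Rk}\|\theta[k]-\theta^*\|<\infty$.

The schemes of [3], [5] fit this definition, with sinusoidal $d$. Periodic updating is a special case of self-triggering.

To treat both types together, put $\nu=n-1$ in the event-triggered case and $\nu=n$ in the self-triggered case, and define
$$\gamma=\Big(n+\frac{\nu}{\nu+1}\Big)^{-1}=\begin{cases}\dfrac{n}{n^2+n-1},&\text{event-triggered},\\[2mm] \dfrac{n+1}{n^2+2n},&\text{self-triggered}.\end{cases}\tag{3}$$

### A. Event-Triggering Mechanism for One Input

For $n=1$ the ramp itself probes the map, and we take $d\equiv0$.

**Assumption 1.** The map $Q:\mathbb R\to\mathbb R$ is strictly decreasing on $(-\infty,\theta^*]$ and strictly increasing on $[\theta^*,\infty)$.

**Definition 3 (Scalar Triggering Condition).** Choose integers $1\le s<N$ and any $v_0\ne0$. Let $b_l$ be the first $k>k_l$ with $y[k]\ge y[k-1]$, and set
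$$k_{l+1}=\max\{k_l+N,\ b_l+s\},\qquad v_{l+1}=-\frac{k_{l+1}-b_l}{N}\,v_l.\tag{4}$$

Thus the input deliberately overshoots, and the next ramp returns to $\theta[b_l]$ in exactly $N$ samples.

### B. Dither Signal for the Remaining Cases

Now let $\nu\ge1$. This covers event triggering with $n\ge2$ and self-triggering with $n\ge1$.

**Assumption 2.** Constants $r>0$ and $\chi\ge1$ are known such that $\|\hat\theta[0]-\theta^*\|\le r$ and
$$Q(x)\le Q(x')\ \Longrightarrow\ \|x-\theta^*\|\le\chi\|x'-\theta^*\|.$$

Every map in $\mathcal S(\kappa,r)$ satisfies this with $\chi=\sqrt\kappa$.

A ramp crosses the region known to contain $\theta^*$ too quickly to explore it. We therefore build the dither from blocks, each of which cancels one candidate ramp velocity while scanning a grid. Event triggering lets us place the next velocity near a sphere, so fewer blocks are needed.

In the event-triggered case, let $\Sigma$ be the unit sphere and $\varphi(w)=\arccos(w^1)/\pi$. In the self-triggered case, let $\Sigma$ be the closed unit ball and $\varphi(w)=\|w\|$. For integers $0\le h<J$, the slab $\varphi^{-1}([h/J,(h+1)/J])$ is the image of $[h/J,(h+1)/J]\times S^{\nu-1}$ under a fixed Lipschitz map. This map is $(t,\zeta)\mapsto(\cos\pi t,\zeta\sin\pi t)$ for the sphere and $(t,\zeta)\mapsto t\zeta$ for the ball. Hence each slab has a $1/J$-net of $C_0J^{\nu-1}$ points of $\Sigma$, repetitions allowed, for some integer $C_0=C_0(n)$.

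Set
$$\begin{gathered}J=\lfloor N^{\gamma/(\nu+1)}\rfloor,\qquad I=C_0J^\nu,\qquad m=\lfloor N^\gamma/\ln N\rfloor,\qquad M=m^n,\\ W=IM,\qquad P=N+2W,\qquad q=m/(5\chi\sqrt n).\end{gathered}\tag{5}$$
List the nets slab by slab as $w_1,\dots,w_I$. Then every $w\in\Sigma$ has an index $i$ with
$$\|w-w_i\|\le1/J,\qquad |\varphi(w)-i/I|\le1/J.\tag{6}$$

For $0\le h<M$, let $g_h\in[0,1)^n$ be the vector of the $n$ base-$m$ digits of $h$, most significant first, divided by $m$. Note that $0\le h/M-g_h^1<1/m$. Define
$$r_l=rq^{1-l},\qquad V_{l,i}=\frac{4r_{l-1}}{N}\,w_i,\qquad \tau_{l,i}=(l+1)P+iM.$$
For $l\ge1$, $1\le i\le I$ and $0\le h<M$, the dither is
$$d[\tau_{l,i}-h]=hV_{l,i}+4r_l\big(g_h-\tfrac12\mathbf 1\big).\tag{7}$$
These instants are distinct, and $d=0$ at all others. The dither does not depend on the measurements.

### C. Triggering Mechanism for the Remaining Cases

**Definition 4 (Block Triggering Condition).** Start with $c_1=\hat\theta[0]$, $i_1=1$, $k_1=P$ and $v_0=-V_{1,1}(\tau_{1,1}-P)/P$. For $l\ge1$, write $\tau_l=\tau_{l,i_l}$ and proceed as follows.

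1. At $k_l$, apply $v_l=(c_l-\hat\theta[k_l])/(\tau_l-k_l)$.
2. At $\tau_l$, let $c_{l+1}$ be the input with the smallest output among $\theta[\tau_l-h]$, $0\le h<M$.
3. Find $w\in\Sigma$ and a real $\delta\in[0,W]$, with $\delta=0$ in the self-triggered case, such that
$$c_{l+1}-c_l-\delta v_l=\frac{4r_l}{N}\,T(w,\delta)\,w,\qquad T(w,\delta):=(l+2)P+W\varphi(w)-\tau_l-\delta.\tag{8}$$
4. Set $k_{l+1}=\tau_l+\lfloor\delta\rfloor$, and let $i_{l+1}$ be an index satisfying (6) for $w$.

Ties and multiple solutions are resolved lexicographically. Solvability of (8) is part of Theorem 2.

## IV. Stability Analysis

Theorem 1 gives global exact convergence for one input, with any prescribed dwell time.

**Theorem 1.** *Consider (1) with $n=1$ and $d\equiv0$, under Assumption 1 and the mechanism of Definition 3. Put*
$$q=N/s,\qquad P=N+2q+s+2,\qquad R=(\ln q)/P.$$
*For every initial condition, the dwell time is $N$, the control satisfies $|u[k]|\le|u[0]|$, and*
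$$|\theta[k]-\theta^*|\le|\theta[0]-\theta^*|+(N+1)|v_0|,\qquad k\ge0,\tag{9}$$
$$|\theta[k]-\theta^*|\le3N|v_0|\,e^{-R(k-k_2)},\qquad k\ge k_2,\tag{10}$$
*where $k_2<2P+q|\theta[0]-\theta^*|/|v_0|$. For $s=\lceil\ln N\rceil$, one has $NR=\ln N-\ln\ln N+\mathcal O(1)$.*

*Proof.* We first locate the triggering instants and then bound the error.

*A. Inter-Event Times*

Let $t_l=(\theta^*-\theta[k_l])/v_l$, the signed number of steps from the start of ramp $l$ to $\theta^*$. By Assumption 1, step $j\ge1$ of this ramp strictly decreases the output if $j\le t_l$, and increases it if $j-1\ge t_l$. Hence
$$t_l<b_l-k_l<t_l^++2.\tag{11}$$
In particular, all triggering instants are finite. By (4), they are at least $N$ apart.

By (11), the point $\theta[b_l]$ lies beyond $\theta^*$ in the direction of motion, at a distance
$$\Delta_l=(b_l-k_l-t_l)|v_l|\in\big(0,\ (t_l^-+2)|v_l|\big).$$
The next ramp moves in the opposite direction and reaches $\theta[b_l]$ after $N$ steps. Therefore
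$$t_{l+1}=N+\Delta_l/|v_{l+1}|>N.\tag{12}$$
It follows from (4), (11) and (12) that, for every $l\ge1$,
$$k_{l+1}=b_l+s,\qquad v_{l+1}=-v_l/q,\qquad \Delta_l<2|v_l|.\tag{13}$$
For $l\ge2$ this gives $t_l<N+2q$, and so $k_{l+1}-k_l<P$.

On the first ramp, $s\le k_1-b_0\le N-1$. Thus $|v_0|/q\le|v_1|<|v_0|$, which together with (13) bounds the control. Moreover, (11) and (12) give
$$k_1<t_0^++N+1,\qquad k_2-k_1<t_1+2+s<P+qt_0^-.$$
Adding these yields $k_2<2P+q|t_0|$.

*B. Exponential Convergence*

On each ramp the error is largest at an endpoint. At $k_1$ it equals
$$\Delta_0+(k_1-b_0)|v_0|<(|t_0|+N+1)|v_0|.$$
At $k_l$ with $l\ge2$ it equals
$$\Delta_{l-1}+s|v_{l-1}|<(s+2)|v_0|q^{2-l}.$$
Since $s+2\le N+1$, this proves (9).

If $k_l\le k<k_{l+1}$ with $l\ge2$, then $k-k_2<(l-1)P$. The error is therefore at most $(s+2)q|v_0|q^{-(k-k_2)/P}$, and $(s+2)q\le3N$ gives (10).

Finally, $s=\lceil\ln N\rceil$ gives $\ln q=\ln N-\ln\ln N+\mathcal O(1)$ and $P=N(1+\mathcal O(1/\ln N))$. ∎

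**Remark 1.** For the quadratic map of [3], with Hessian $H^*$, the output error is $\frac12|H^*||\theta[k]-\theta^*|^2$. So both residual terms in [3, Theorem 1] disappear.

To compare rates, use the notation of [3] and put $\beta=\epsilon a^2H^*K/2$. Assumption 1 of [3] forces $\alpha>1>\sqrt\sigma$. Its average trigger is then silent $j$ steps after an event only if $j\beta<|1-j\beta|$. A dwell time $N\ge2$ thus requires $(N-1)\beta<1/2$. The rate certified there is at most $-\frac12\ln(1-\beta)<1/(2N-2)$.

Theorem 2 covers several inputs, and also self-triggering.

**Theorem 2.** *Let $\nu\ge1$, and consider (1) under Assumption 2, with the parameters (5), the dither (7) and the mechanism of Definition 4. There is $N_0(n,\chi)$ such that, for $N\ge N_0$, the scheme is well defined, has dwell time $N$, and satisfies*
$$\|\theta[k]-\theta^*\|\le(15+2\sqrt n)\,q^4r\,e^{-Rk},\qquad k\ge0,\tag{14}$$
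*where $R=(\ln q)/P$ and $NR=\gamma\ln N-\ln\ln N+\mathcal O(1)$. For $\nu=n$ the scheme is self-triggered.*

*Proof.* The proof has three parts: the size of the parameters, an induction over the events, and the convergence estimate.

*A. Size of the Parameters*

By (3), $n\gamma+\nu\gamma/(\nu+1)=1$. Hence
$$W\asymp N/(\ln N)^n,\qquad qM/N\asymp J/(\ln N)^{n+1}.$$
For large $N$ we therefore have
$$q\ge2,\qquad 3W\le N,\qquad N\le qM\le JN/21.\tag{15}$$
In the event-triggered case $n\ge2$, and $qJ\le N^{(n+1)/(n^2+n-1)}$. In that case we also have, for large $N$,
$$qJ\le N,\qquad qW\ge4N.\tag{16}$$
The expansion of $NR$ follows from (5) and $P=N(1+\mathcal O(1/\ln N))$.

*B. Induction over the Events*

We show that, for every $l\ge1$,
$$lP\le k_l\le lP+2W,\qquad \|c_l-\theta^*\|\le r_l,\qquad \|v_l-V_{l,i_l}\|\le r_l/M.\tag{17}$$
For $l=1$ this holds because $k_1=P$, $r_1=r$ and $v_1=V_{1,1}$. Assume it holds for $l$. Since $r_l/M\le qr_l/N$ by (15),
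$$\|v_l\|\le5qr_l/N,\quad\text{and in the event-triggered case}\quad\|v_l\|\ge3qr_l/N.\tag{18}$$

*The scan.* The block ending at $\tau_l$ lies on ramp $l$. Put $\zeta=M(V_{l,i_l}-v_l)$, so that $\|\zeta\|\le r_l$. By (2) and (7),
$$\theta[\tau_l-h]=c_l+\frac hM\zeta+4r_l\big(g_h-\tfrac12\mathbf 1\big).$$
The map $g\mapsto\frac12\mathbf 1+(\theta^*-c_l-g^1\zeta)/(4r_l)$ is a contraction of $[0,1]^n$ into itself. Let $g$ be its fixed point, and choose $h$ with $g\in g_h+[0,1/m]^n$. Then $|h/M-g^1|\le1/m$, and
$$\|\theta[\tau_l-h]-\theta^*\|=\big\|(h/M-g^1)\zeta+4r_l(g_h-g)\big\|\le5\sqrt n\,r_l/m.$$
Assumption 2 now gives $\|c_{l+1}-\theta^*\|\le r_l/q=r_{l+1}$.

*Solvability of (8).* Write $z(\delta)=c_{l+1}-c_l-\delta v_l$, so that $\|z(0)\|\le2r_l$. For $w\in\Sigma$ and $\delta\in[0,W]$,
$$N=P-2W\le T(w,\delta)\le P+W\le2N.$$

In the self-triggered case, take $w=0$ if $z(0)=0$. Otherwise let $w=tz(0)/\|z(0)\|$. As $t$ goes from $0$ to $1$, the norm of the right side of (8) moves continuously from $0$ to at least $4r_l$. So some $t$ solves (8).

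In the event-triggered case, (16) and (18) give $\|z(W)\|\ge10r_l$. Let $\delta_1$ be the last point of $[0,W]$ with $\|z(\delta_1)\|\le2r_l$. On $[\delta_1,W]$ the direction $w(\delta)=z(\delta)/\|z(\delta)\|$ is continuous. The function
$$\|z(\delta)\|-4r_lT(w(\delta),\delta)/N$$
is negative at $\delta_1$ and positive at $W$. Any of its zeros solves (8).

*Rounding.* The instant $k_{l+1}=\tau_l+\lfloor\delta\rfloor$ lies in $[(l+1)P,(l+1)P+2W]$. Put $i=i_{l+1}$, $T=T(w,\delta)$ and $T'=\tau_{l+1}-k_{l+1}$. Then $T'\ge N$, and (6) gives $|T-T'|\le W/J+1\le2N/J$. Consequently $\|Tw-T'w_i\|\le4N/J$.

Also $\|z(\lfloor\delta\rfloor)-z(\delta)\|\le5r_l/J$. This follows from (16) and (18) in the event-triggered case, and is trivial when $\delta=0$. Since $T'v_{l+1}=z(\lfloor\delta\rfloor)$, equation (8) yields
$$T'\|v_{l+1}-V_{l+1,i}\|\le\frac{5r_l}{J}+\frac{4r_l}{N}\|Tw-T'w_i\|\le\frac{21r_l}{J}.$$
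By (15), $\|v_{l+1}-V_{l+1,i}\|\le21qr_{l+1}/(JN)\le r_{l+1}/M$. This completes the induction.

By (17), $k_{l+1}-k_l\ge P-2W=N$. When $\nu=n$, the instant $k_{l+1}=\tau_l$ is known at $k_l$.

*C. Exponential Convergence*

On ramp $l\ge1$ we have $|k-\tau_l|\le2N$ and $\hat\theta[\tau_l]=c_l$. So (17) and (18) give $\|\hat\theta[k]-\theta^*\|\le11r_{l-1}$. Ramp $0$ joins $c_1$ to $\hat\theta[k_1]$, so the bound $11r_0$ holds on it too.

Let $lP\le k<(l+1)P$. If $l\ge2$, then $k$ lies on ramp $l-1$ or $l$, and (7) gives $\|d[k]\|\le(4+2\sqrt n)r_{l-2}$. If $l\le1$, then $k$ lies on ramp $0$ or $1$, and $d[k]=0$. In both cases
$$\|\theta[k]-\theta^*\|\le(15+2\sqrt n)\,rq^{3-l}.$$
Since $l>k/P-1$, this implies (14). ∎

Theorem 3 shows that the coefficient $\gamma$ cannot be increased, even if the dwell time is imposed only on average.

**Theorem 3.** *Let $n\ge1$, $\kappa>1$, $r>0$ and $N\ge3$. Consider any event-triggered or self-triggered scheme with average dwell time $N$ on every map of $\mathcal S(\kappa,r)$, and let $\gamma$ be the corresponding value in (3). Then there is a map in $\mathcal S(\kappa,r)$ for which*
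$$\liminf_{k\to\infty}\frac1k\ln\frac{1}{\min\{\|\theta[k]-\theta^*\|,\ \|\hat\theta[k]-\theta^*\|\}}\le\frac{\gamma\ln N+C\ln\ln N}{N},\tag{19}$$
*where $C$ depends only on $n$ and $\kappa$.*

*Proof.* We draw the map at random, bound what the scheme learns from one ramp and from two consecutive ramps, and then sum over the ramps.

*A. A Random Map*

Fix a smooth function $\psi$ on $\mathbb R^n$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Let $0<\eta\le1/8$ and $\rho_j=r4^{-j}$. Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform in the ball of radius $\eta\rho_j$ about the origin. Put $p_0=\hat\theta[0]$ and $p_{j+1}=p_j+\xi_j$, and let $B_j$ be the open ball with center $p_j$ and radius $\rho_j$. Define
$$Q(x)=\frac12\|x-p_0\|^2-\sum_{j\ge0}\psi\Big(\frac{x-p_j}{\rho_j}\Big)\,\xi_j^\top(x-p_j).$$

The Hessian of term $j$ has norm at most $C(n)\eta$, and it vanishes outside the annulus $\rho_j/2<\|x-p_j\|<\rho_j$. These annuli are disjoint, because $B_{j+1}$ lies within distance $\rho_j/2$ of $p_j$. So all partial sums have Hessian eigenvalues in $[1-C(n)\eta,\,1+C(n)\eta]$.

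The series and its gradient converge uniformly. At $\theta^*=\lim_jp_j$, the gradient is $\theta^*-p_0-\sum_j\xi_j=0$. Fixing $\eta=\eta(n,\kappa)$ small enough, we obtain $Q\in\mathcal S(\kappa,r)$.

Let $\mathcal F_j$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{j-1}$. We use two properties.

- **(P1)** The balls $B_j$ are nested. Both $B_j$ and the restriction of $Q$ to its complement are $\mathcal F_j$-measurable.
- **(P2)** Let $U$ be a finite stopping time. Each of the points $p_{U+a}$, $a\ge1$, and $\theta^*$ lies in $B_U$ and has conditional density at most $C\rho_U^{-n}$ given $\mathcal F_U$.

Property (P2) holds because, given $\mathcal F_U$, each of these points is the sum of the uniform vector $\xi_U$ and a vector independent of it.

*B. One Ramp*

Put $L=\lceil N\ln N\rceil$. Declare every multiple of $L$ to be a triggering instant, leaving $u$ unchanged at the added ones. This alters neither the trajectory nor the self-triggering property. After relabeling,
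$$1\le k_{l+1}-k_l\le L,\qquad \limsup_{l\to\infty}\,l/k_l\le1/N+1/L.\tag{20}$$

Call *plan $l$* the list of the $L$ inputs that would be applied if no further update occurred:
$$\hat\theta[k_l]+(k-k_l)v_l+d[k],\qquad k_l<k\le k_l+L.$$
Let $U_0$ be the least $j$ with $\theta[0]\notin B_j$. Let $U_{l+1}$ be the least $j\ge U_l$ such that $B_j$ contains no point of plan $l$. Put $A_l=U_{l+1}-U_l$, and let $X_l\le L$ count the entries of plan $l$ that lie in $B_{U_l}$.

We claim that each $U_l$ is an almost surely finite stopping time, and that $k_l$, the outputs up to $k_l$, $\hat\theta[k_l]$ and $v_l$ are $\mathcal F_{U_l}$-measurable. For $l=0$ this follows from (P1) and (P2), which also give $\mathbb EU_0<\infty$.

Assume the claim for $l$, and write $\mathbb P_l$ and $\mathbb E_l$ for conditioning on $\mathcal F_{U_l}$. Plan $l$ is $\mathcal F_{U_l}$-measurable, so $U_{l+1}$ is a stopping time. The event $A_l>a$ requires $p_{U_l+a}$ to lie within $4^{-a}\rho_{U_l}$ of one of $X_l$ known points. By (P2),
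$$\mathbb P_l(A_l>a)\le CX_l4^{-na},\qquad a\ge0,\tag{21}$$
the case $a=0$ being trivial. Thus $U_{l+1}$ is finite. By (P1), the values of $Q$ on plan $l$ are $\mathcal F_{U_{l+1}}$-measurable. Together with the past they determine the run up to $k_{l+1}$, including $v_{l+1}$. This proves the claim.

Summing $\min\{1,CX_l4^{-na}\}$ over $a$ gives
$$n\ln4\;\mathbb E_lA_l\le\ln(1+X_l)+C.\tag{22}$$

*C. Two Consecutive Ramps*

We next show that a large gain $A_l$ tends to leave few useful samples in the following plan:
$$\mathbb E_l\left[\frac{(1+X_{l+1})^{\nu+1}\,4^{\nu A_l}}{(1+A_l)^2}\right]\le CL^{\nu+1}\ln L.\tag{23}$$
For $\nu=0$ this follows from $X_{l+1}\le L$. Let $\nu\ge1$, fix $a\ge0$, and write $p=p_{U_l+a}$ and $\rho=4^{-a}\rho_{U_l}$.

For integers $k_l<i<j\le k_l+2L$, let $f_{ij}:\mathbb R\to\mathbb R^n$ be the affine function with $f_{ij}(i)=d[i]$ and $f_{ij}(j)=d[j]$. Define the affine function
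$$\lambda_{ij}(t)=\hat\theta[k_l]+(t-k_l)v_l+f_{ij}(t).$$
Let $\Lambda_{ij}=\lambda_{ij}(\mathbb R)$ in the event-triggered case, and $\Lambda_{ij}=\{\lambda_{ij}(k_{l+1})\}$ in the self-triggered case. In both cases $\Lambda_{ij}$ is an $\mathcal F_{U_l}$-measurable affine subspace of codimension at least $\nu$.

Let $E_{ij}$ be the event $\operatorname{dist}(p,\Lambda_{ij})\le2L\rho/(j-i)$. The points of $B_{U_l}$ within distance $t$ of $\Lambda_{ij}$ have volume at most $Ct^\nu\rho_{U_l}^{n-\nu}$. So (P2) gives
$$\mathbb P_l(E_{ij})\le C\Big(\frac{L4^{-a}}{j-i}\Big)^{\nu}.\tag{24}$$
For $a=0$ this bound is trivial, since $j-i\le2L$.

Suppose that $A_l=a$ and that the entries of plan $l+1$ at times $i<j$ both lie in $B_{U_{l+1}}$. Then the affine function
$$F(t)=\hat\theta[k_{l+1}]+(t-k_{l+1})v_{l+1}+f_{ij}(t)-p$$
has norm less than $\rho$ at $t=i$ and $t=j$. Both times are within $L$ of $k_{l+1}$, so extrapolation gives $\|F(k_{l+1})\|\le2L\rho/(j-i)$. By (2), $F(k_{l+1})=\lambda_{ij}(k_{l+1})-p$. Hence $E_{ij}$ occurs, whatever $v_{l+1}$ the scheme has chosen.

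For any set of $X\ge2$ integers, the sum of $(j-i)^{\nu-1}$ over its pairs $i<j$ is at least
$$\sum_{h=1}^{X-1}(X-h)h^{\nu-1}\ge(1+X)^{\nu+1}/C.$$
Apply this to the times counted by $X_{l+1}$, and use (24):
$$\begin{aligned}\mathbb E_l\big[(1+X_{l+1})^{\nu+1};\ A_l=a,\ X_{l+1}\ge2\big]&\le C\sum_{i<j}(j-i)^{\nu-1}\,\mathbb P_l(E_{ij})\\&\le CL^\nu4^{-\nu a}\sum_{i<j}\frac1{j-i}\\&\le C4^{-\nu a}L^{\nu+1}\ln L.\end{aligned}$$
Multiplying by $4^{\nu a}/(1+a)^2$ and summing over $a$ bounds the contribution of $\{X_{l+1}\ge2\}$ to (23). By (21) and $\nu\le n$, the contribution of $\{X_{l+1}\le1\}$ is at most $CL\sum_a4^{(\nu-n)a}(1+a)^{-2}\le CL$. This proves (23).

*D. The Rate Bound*

By (22) and Jensen's inequality, $\mathbb E\ln(1+A_l)\le\ln\ln L+C$. Applying Jensen's inequality to (23) then gives
$$(\nu+1)\,\mathbb E\ln(1+X_{l+1})+\nu\ln4\;\mathbb EA_l\le(\nu+1)\ln L+3\ln\ln L+C.$$
Combining this with (22) at index $l+1$, we obtain
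$$\ln4\,\Big(n\,\mathbb EA_{l+1}+\frac{\nu}{\nu+1}\,\mathbb EA_l\Big)\le\ln L+C\ln\ln L.$$
Sum over $l$ and use (3):
$$\limsup_{l\to\infty}\frac{\ln4\;\mathbb EU_l}{l}\le\Gamma:=\gamma(\ln L+C\ln\ln L).$$
By Fatou's lemma, $\liminf_l(U_l\ln4)/l\le\Gamma$ with positive probability.

The points $\theta[k_l]$ and $\hat\theta[k_l]$ are $\mathcal F_{U_l}$-measurable. By (P2), each lies within $\rho_{U_l}/l^2$ of $\theta^*$ with probability at most $Cl^{-2n}$. By the Borel–Cantelli lemma, almost surely both errors exceed $r4^{-U_l}/l^2$ for all large $l$.

Choose a realization with both properties. By (20), the left side of (19) is at most $\Gamma(1/N+1/L)$. Since $L=\lceil N\ln N\rceil$, this is at most $(\gamma\ln N+C\ln\ln N)/N$. ∎

**Corollary 1.** *Fix $n\ge1$, $\kappa>1$ and $r>0$. Let $R_{\rm ev}(N)$ be the supremum of the rates that a single event-triggered scheme with dwell time $N$ attains on every map of $\mathcal S(\kappa,r)$. Define $R_{\rm self}(N)$ likewise for self-triggered schemes. As $N\to\infty$,*
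$$NR_{\rm ev}(N)=\frac{n\ln N}{n^2+n-1}+\mathcal O(\ln\ln N),\qquad NR_{\rm self}(N)=\frac{(n+1)\ln N}{n^2+2n}+\mathcal O(\ln\ln N).$$
*The same formulas hold for average dwell time $N$. In particular, $R_{\rm ev}(N)>R_{\rm self}(N)$ for all large $N$.*

*Proof.* Theorem 3 gives the upper bounds. Theorem 1 gives the lower bound for event triggering with $n=1$. Theorem 2, with $\chi=\sqrt\kappa$, gives the others. ∎

**Remark 2.** The converse needs nonquadratic maps, since an exact quadratic can be identified from finitely many samples. It also relies on the loop (1), in which the estimate cannot jump and the dither does not react to the measurements.

## V. Numerical Example

The figures below are evaluations of Theorem 1, not simulations. Take the example of [3], with $H^*=-0.7$, $Q^*=2$, $\theta^*=3$ and $\hat\theta[0]=0.5$. The run reported there uses 19 updates in 1000 iterations and keeps a dither of amplitude $0.1$.

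Apply Definition 3 to $-y$, with $N=54$, $s=9$ and $v_0=\pm0.1$. Then $q=6$, $P=77$ and $k_2<304$. At most 19 updates occur in $[0,1000]$, counting the initial one. Since $1000-304>9\cdot77$, inequality (10) gives, for either sign of $v_0$ and all $k\ge1000$,
$$|\theta[k]-\theta^*|\le16.2\cdot6^{-9}<2\times10^{-6},\qquad |y[k]-Q^*|<10^{-12}.$$
The bound on the input also holds for every other strictly unimodal map with the same maximizer.

## VI. Conclusions

For static maps and exact measurements, the dither, integrator and hold loop can converge exponentially to the exact optimizer under an arbitrarily long dwell time. With one input this holds globally on all strictly unimodal maps. With several inputs it holds under known bounds on the initial error and on the eccentricity of the sublevel sets. On smooth strongly convex maps with such bounds, the optimal worst-case rate of deterministic schemes is asymptotic to $\gamma(\ln N)/N$, and $\gamma$ is strictly larger for event triggering than for self-triggering.

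Measurement noise and drifting optimizers are not covered, and the transient bound (14) grows polynomially with $N$. The exact coefficient for strictly periodic updates is also left open; Theorem 3 bounds it by the self-triggered one.
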